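# On the Quantum Capacity of Compound Channels with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantum communication when both the channel and the state of its internal memory are unknown. The channel belongs to an arbitrary set of time-homogeneous quantum memory channels with common finite-dimensional input and output. A subspace code has to work for every member of the set and every initial memory state, and no forgetfulness is assumed. If the memory dimensions are bounded, we prove that the quantum capacity is the regularized max-min coherent information, whether or not the decoder knows the channel, and we also determine the capacity with informed encoder. This contains the coding theorem for memoryless compound channels and gives the capacity of every finite-memory channel started in a state of full rank. For memories of unbounded or countably infinite dimension, the capacity with uninformed or informed decoder equals the same max-min expression if a corresponding separation condition holds, and is zero otherwise.

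## I. Introduction

The quantum capacity of a known memoryless channel is its regularized coherent information [1]. Bjelaković, Boche, and Nötzel [2] pointed out that neither exact knowledge of the channel nor independence of its uses can be expected in practice, and they removed the first assumption. For a set $\mathfrak I$ of memoryless channels they obtained the capacity
$$
\lim_{l\to\infty}\frac1l\max_\rho\inf_{\mathcal N\in\mathfrak I}I_c(\rho,\mathcal N^{\otimes l}),\tag{1}
$$
provided that $\mathfrak I$ is finite or the decoder is informed. In [3] they dispensed with this proviso.

Here we remove the second assumption as well. A memory channel $\mathcal T$ acts on the current input together with a memory system, which it passes on to the next use. We write $\mathcal T^l_\sigma$ for $l$ uses with initial memory state $\sigma$. The users know only that $\mathcal T$ lies in a given set $\mathfrak I$. The state $\sigma$ is arbitrary, and neither user has access to the memory. The counterpart of (1) is
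$$
q(\mathfrak I):=\lim_{l\to\infty}\frac1l\max_\rho\ \inf_{\mathcal T\in\mathfrak I}\ \inf_\sigma\ I_c(\rho,\mathcal T^l_\sigma).\tag{2}
$$
As in [2], input and output are finite-dimensional and codes are subspaces. The capacities with uninformed users, informed decoder, and informed encoder are denoted by $Q$, $Q_{ID}$, and $Q_{IE}$. We prove the following.

1. If the memory dimensions in $\mathfrak I$ are bounded, then
$$
Q(\mathfrak I)=Q_{ID}(\mathfrak I)=q(\mathfrak I).
$$
Below this rate the error decays exponentially, uniformly in $\mathcal T$ and $\sigma$. General encoding operations do not raise the capacity. Under the same assumption we determine $Q_{IE}(\mathfrak I)$. The formulas of [2, 3] are the case of one-dimensional memory.

2. For arbitrary separable memories, $Q(\mathfrak I)=q(\mathfrak I)$ if there are two input states whose sets of possible outputs have convex hulls at positive distance. Otherwise $Q(\mathfrak I)=0$. An analogous criterion determines $Q_{ID}(\mathfrak I)$. Examples show that the bound on the dimensions cannot be omitted from item 1.

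We do not treat the different problem in which a singular initial state is known to the users or is chosen by the sender.

### A. Related Work

Classically, the capacity of a finite-state channel with unknown initial state is due to Gallager, and its compound version to Lapidoth and Telatar [4]. Quantum memory channels were introduced by Bowen and Mancini [5] and by Kretschmann and Werner [6]. The latter proved coding theorems for forgetful channels, in which the influence of $\sigma$ dies out, and for finite-memory channels with one Kraus operator. They left general non-forgetful channels open and anticipated that codes independent of the initial memory state would be needed. Our codes are of this kind. The papers [2, 3, 6] are the closest earlier work.

Averaged channels are a special non-forgetful class, treated in [7] for classical messages and in [2] for quantum information. Recent universal quantum codes cover memoryless channels [8] and channels that deviate from a tensor power in sublinearly many positions [9]. Capacity formulas for an arbitrary known sequence of channels [10] involve information spectra in place of the coherent information.

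An alternative of the form "zero or the full rate" was found by Ahlswede [11] for arbitrarily varying channels, with quantum versions in [12]. From there we take the idea of transmitting the key of a random code over the channel itself. Our separation condition is modelled on that of Kiefer and Wolfowitz [13].

Several other known ideas enter the proofs.

- The one-shot result rests on a second-moment calculation in the manner of Klesse and of Hayden, Horodecki, Winter, and Yard [14].
- We shorten the key by using it repeatedly, which is related to key recycling in quantum authentication [15].
- Section IV combines pinching [16], the variational formula for measured relative entropy [17], and the minimax and martingale argument of Brandão, Harrow, Lee, and Peres [18]. Related bounds are provided by entropy accumulation [19].
- The counting argument in Lemma VI.2 is of the type used for identification codes [20].

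### B. Outline

Section II defines the model. Section III gives a one-shot random code whose key can be reused in the presence of any memory. Section IV constructs one projection that is typical for all channels and memory states, and derives random codes of any rate below $q(\mathfrak I)$. Section V removes the key and proves the general coding theorem. Section VI treats bounded memory.

### C. Notation and Conventions

The input and output spaces $\mathcal H$ and $\mathcal K$ have finite dimensions $d\ge2$ and $d'$. Memories and environments are separable Hilbert spaces. We write $\mathcal S(\mathcal H)$ for the states on $\mathcal H$ and $\mathcal C(\mathcal H,\mathcal K)$ for the channels from $\mathcal H$ to $\mathcal K$. Logarithms have base two, and $\|\cdot\|_\lozenge$ is the diamond norm.

For a finite-dimensional space $\mathcal G$, let $\pi_{\mathcal G}$ be the maximally mixed state. Let $\Phi_{\mathcal G}$ be the maximally entangled state on $\bar{\mathcal G}\otimes\mathcal G$, where $\bar{\mathcal G}$ is the conjugate space. A unit vector and the corresponding pure state are denoted by the same letter.

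We put $I(A\rangle B)_\omega:=S(\omega_B)-S(\omega_{AB})$. The coherent information $I_c(\rho,\mathcal N)$ is this quantity for $\omega=(\mathrm{id}\otimes\mathcal N)(\psi)$, where $\psi$ purifies $\rho$. The entanglement fidelity and its worst case are
$$
F_e(\rho,\Lambda):=\langle\psi,(\mathrm{id}\otimes\Lambda)(\psi)\psi\rangle,\qquad F_{\min}(\Lambda):=\min_\rho F_e(\rho,\Lambda).
$$

Besides Sion's minimax theorem and Carathéodory's theorem we use three standard facts.

**(F1)** $I(A\rangle B)$ does not increase under channels acting on $B$. Moreover, $I(AA'\rangle BB')\ge I(A\rangle B)+I(A'\rangle B')$. Both statements follow from strong subadditivity.

**(F2)** If a state on $\mathbb C^k\otimes\mathbb C^k$ has overlap at least $1-\varepsilon$ with a maximally entangled state, then $I(A\rangle B)\ge(1-2\varepsilon)\log k-1$. This follows by twirling and convexity.

**(F3)** (Azuma–Hoeffding.) If $x_1,\dots,x_n$ take values in an interval of length $w$ and $\mathbb E(x_j|x_1,\dots,x_{j-1})\ge a$, then for $t>0$
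$$
\mathbb P\Big(\sum_jx_j\le n(a-t)\Big)\le e^{-2nt^2/w^2}.
$$

## II. Codes and Capacity

A *memory channel* is a map $\mathcal T\in\mathcal C(\mathcal H\otimes\mathcal M_{\mathcal T},\mathcal K\otimes\mathcal M_{\mathcal T})$. The channel $\mathcal T^l_\sigma\in\mathcal C(\mathcal H^{\otimes l},\mathcal K^{\otimes l})$ prepares the memory in the state $\sigma$, applies $\mathcal T$ to the memory and each input in turn, and finally discards the memory. For a nonempty set $\mathfrak I$ of memory channels let
$$
\mathfrak I_l:=\{\mathcal T^l_\sigma:\mathcal T\in\mathfrak I,\ \sigma\in\mathcal S(\mathcal M_{\mathcal T})\}.
$$
We say that $\mathfrak I$ has *bounded memory* if $\sup_{\mathcal T\in\mathfrak I}\dim\mathcal M_{\mathcal T}<\infty$.

Two properties follow directly from the definition. In both, $A$ and $A'$ are reference systems.

**(P1)** For any input state on $A\otimes\mathcal H^{\otimes(l+m)}$, the joint state of $A$ and the first $l$ outputs is obtained by applying $\mathcal T^l_\sigma$ to the marginal on $A\otimes\mathcal H^{\otimes l}$.

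**(P2)** Let the input be $\alpha\otimes\beta$, with $\alpha$ on $A\otimes\mathcal H^{\otimes l}$ and $\beta$ on $A'\otimes\mathcal H^{\otimes m}$. Conditioned on any outcome of a measurement of $A$ and the first $l$ outputs, the state of $A'$ and the last $m$ outputs is $(\mathrm{id}\otimes\mathcal T^m_{\sigma'})(\beta)$. Here $\sigma'$ is the conditional state of the memory.

An $(l,k_l)$-*code* consists of a subspace $\mathcal F_l\subset\mathcal H^{\otimes l}$ of dimension $k_l$ and a recovery operation $\mathcal R^l\in\mathcal C(\mathcal K^{\otimes l},\mathcal H^{\otimes l})$. A rate $R\ge0$ is *achievable* if there are codes with $\liminf_l\frac1l\log k_l\ge R$ and
$$
\lim_{l\to\infty}\ \inf_{\mathcal T\in\mathfrak I}\ \inf_\sigma\ F_e(\pi_{\mathcal F_l},\mathcal R^l\circ\mathcal T^l_\sigma)=1.
$$
The supremum of the achievable rates is $Q(\mathfrak I)$. Letting $\mathcal R^l$ depend on $\mathcal T$ defines $Q_{ID}(\mathfrak I)$. Letting instead $\mathcal F_l$, but not its dimension, depend on $\mathcal T$ defines $Q_{IE}(\mathfrak I)$.

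We shall specify a code by an isometry $v:\mathbb C^k\to\mathcal H^{\otimes l}$ and a decoder $\mathcal D\in\mathcal C(\mathcal K^{\otimes l},\mathbb C^k)$. The subspace is the range of $v$, and the recovery operation is $\mathcal V\circ\mathcal D$, where $\mathcal V:=v(\cdot)v^*$.

Set
$$
q_l(\mathfrak I):=\max_{\rho\in\mathcal S(\mathcal H^{\otimes l})}\ \inf_{\mathcal N\in\mathfrak I_l}I_c(\rho,\mathcal N)\in[0,l\log d].
$$
The maximum is attained by upper semicontinuity.

**Lemma II.1.** *We have $q_{l+m}\ge q_l+q_m$. Hence the limit (2) exists and equals $\sup_lq_l(\mathfrak I)/l$.*

*Proof.* Feed $\mathcal T^{l+m}_\sigma$ with the product of purifications of two optimal inputs. By (P1) and (P2), the two marginals of the output are produced by members of $\mathfrak I_l$ and $\mathfrak I_m$. Now apply (F1) and Fekete's lemma. $\Box$

**Definition II.2.** The set $\mathfrak I$ is *separating* if there are $b\in\mathbb N$, states $\rho_0,\rho_1\in\mathcal S(\mathcal H^{\otimes b})$, and $\eta>0$ such that
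$$
\|\tau_0-\tau_1\|_1\ge\eta\quad\text{whenever }\tau_x\in\mathrm{conv}\{\mathcal N(\rho_x):\mathcal N\in\mathfrak I_b\},\ x=0,1.
$$
It is *ID-separating* if there are $b,\rho_0,\rho_1$, and $\eta>0$ such that
$$
\|\mathcal T^b_\sigma(\rho_0)-\mathcal T^b_{\sigma'}(\rho_1)\|_1\ge\eta\quad\text{for all }\mathcal T\in\mathfrak I\text{ and all }\sigma,\sigma'.
$$
The first property implies the second.

## III. One-Shot Coding Result

Let $\mathcal G$ and $B$ be finite-dimensional spaces, and put $D:=\dim\mathcal G$. Throughout this section $\Pi$ is a projection of rank $r\ge1$ on $\bar{\mathcal G}\otimes B$, and $k$ is an integer, such that
$$
\mathrm{tr}_{\bar{\mathcal G}}\Pi\le\lambda\mathbf 1_B,\qquad 2\le k\le1/\lambda.\tag{3}
$$
A unit vector in the range of $\Pi$ has a marginal on $B$ of rank at most $D$ and norm at most $\lambda$. Hence $D\lambda\ge1$ and $k\le D$. We regard $B$ as a subspace of $B':=B\oplus(\mathbb C^k\otimes\mathbb C^r)$.

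The essential point of the next theorem is that the operator $c$, which describes the evolution of memory and environment, does not depend on the key $\kappa$.

**Theorem III.1.** *There are a random variable $\kappa$ with at most $(Dk)^4$ values and isometries*
$$
u_\kappa:\mathbb C^k\to\mathcal G,\qquad w_\kappa:\mathbb C^k\otimes\mathbb C^r\to B',
$$
*depending only on $\Pi$ and $k$, with the following property. Let $V:\mathcal G\otimes\mathcal M\to B\otimes Z$ be an isometry such that the channels $\mathcal N_\sigma:=\mathrm{tr}_Z\,V(\,\cdot\otimes\sigma)V^*$ satisfy*
$$
\mathrm{tr}\big(\Pi\,(\mathrm{id}\otimes\mathcal N_\sigma)(\Phi_{\mathcal G})\big)\ge1-\varepsilon\quad\text{for all }\sigma\in\mathcal S(\mathcal M).\tag{4}
$$
*Then there is a contraction $c:\mathcal M\to\mathbb C^r\otimes Z$ such that*
$$
\Delta_\kappa:=V(u_\kappa\otimes\mathbf 1_{\mathcal M})-(w_\kappa\otimes\mathbf 1_Z)(\mathbf 1_k\otimes c)
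$$
*obeys $\mathbb E\,\Delta_\kappa^*\Delta_\kappa\le2(\varepsilon+k\lambda)\mathbf 1$.*

*Proof.* Identify an operator $a:\mathcal G\to B$ with the vector $\sum_g\bar e_g\otimes ae_g$, where $\{e_g\}$ is an orthonormal basis of $\mathcal G$. Choose a Hilbert–Schmidt orthonormal basis $\{a_i\}$ of these operators whose first $r$ elements span the range of $\Pi$. Then (3) reads
$$
\sum_{j\le r}a_ja_j^*\le\lambda\mathbf 1.\tag{5}
$$
For an isometry $u:\mathbb C^k\to\mathcal G$ define $A_u:\mathbb C^k\otimes\mathbb C^r\to B$ by
$$
A_u(x\otimes e_i):=\sqrt D\,a_iux.
$$

First let $u$ be Haar distributed. For operators $x,y$ on $\mathcal G$,
$$
\mathbb E\,u^*xu=\frac{\mathrm{tr}\,x}{D}\mathbf 1,\qquad
\mathbb E\,u^*xuu^*yu=\big(\alpha\,\mathrm{tr}\,x\,\mathrm{tr}\,y+\beta\,\mathrm{tr}(xy)\big)\mathbf 1,\tag{6}
$$
where
$$
\alpha=\frac{D-k}{D(D^2-1)}\le\frac1{D^2},\qquad\beta=\frac{kD-1}{D(D^2-1)}\le\frac k{D^2}.
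$$
Indeed, both expectations are multiples of the identity by unitary invariance. Their traces follow from $\mathbb E\,uu^*=(k/D)\mathbf 1$ and $\mathbb E\,(uu^*)^{\otimes2}=k(\beta\mathbf 1+\alpha\mathbb F)$, where $\mathbb F$ is the flip.

The $(i,j)$ block of $A_u^*A_u$ is $Du^*a_i^*a_ju$, so $\mathbb E\,A_u^*A_u=\mathbf 1$. By (6), the $(i,i')$ block of $\mathbb E(A_u^*A_u)^2$ is the identity multiplied by
$$
D^2\alpha\,\delta_{ii'}+D^2\beta\ \mathrm{tr}\Big(a_i^*\sum_{j\le r}a_ja_j^*\,a_{i'}\Big).
$$
By (5) and orthonormality, the matrix formed by the last traces is at most $\lambda\mathbf 1$. Thus $\mathbb E(A_u^*A_u)^2\le(1+k\lambda)\mathbf 1$. Since $(t-1)^2\le(t^2-1)^2$ for $t\ge0$, we obtain
$$
\mathbb E(|A_u|-\mathbf 1)^2\le\mathbb E(A_u^*A_u-\mathbf 1)^2\le k\lambda\mathbf 1.\tag{7}
$$

Only (6) has been used. Viewing $u$ as a vector in $\mathbb C^{Dk}$, both expectations in (6) are linear functions of $\mathbb E\,|u\rangle\langle u|^{\otimes2}$. These self-adjoint operators have fixed trace and lie in a real affine space of dimension $(Dk)^4-1$. By Carathéodory's theorem we may therefore replace the Haar measure by a distribution on at most $(Dk)^4$ isometries $u_\kappa$, keeping (6) and (7).

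Write $A_{u_\kappa}=w_\kappa|A_{u_\kappa}|$. We make $w_\kappa$ an isometry by mapping the kernel of $A_{u_\kappa}$ into the second summand of $B'$.

Now expand $V=\sqrt D\sum_ia_i\otimes c_i$ with bounded operators $c_i:\mathcal M\to Z$. The partial trace of $V^*V=\mathbf 1$ over $\mathcal G$ gives $\sum_ic_i^*c_i=\mathbf 1$. The left side of (4) equals $\sum_{i\le r}\mathrm{tr}(\sigma c_i^*c_i)$, and so
$$
\sum_{i>r}c_i^*c_i\le\varepsilon\mathbf 1.
$$
The map $c\chi:=\sum_{i\le r}e_i\otimes c_i\chi$ is a contraction. With this choice $\Delta_\kappa=\Delta'+\Delta''$, where
$$
\Delta'=\big(w_\kappa(|A_{u_\kappa}|-\mathbf 1)\otimes\mathbf 1_Z\big)(\mathbf 1_k\otimes c),\qquad
\Delta''=\sqrt D\sum_{i>r}a_iu_\kappa\otimes c_i.
$$
By (7), $\mathbb E\,\Delta'^*\Delta'\le k\lambda\mathbf 1$. By (6), $\mathbb E\,\Delta''^*\Delta''=\mathbf 1_k\otimes\sum_{i>r}c_i^*c_i\le\varepsilon\mathbf 1$. The claim follows from $\Delta_\kappa^*\Delta_\kappa\le2\Delta'^*\Delta'+2\Delta''^*\Delta''$. $\Box$

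The encoder and decoder belonging to the key $\kappa$ are
$$
\mathcal U_\kappa(x):=u_\kappa xu_\kappa^*,\qquad
\mathcal D_\kappa(y):=\mathrm{tr}_{\mathbb C^r}(w_\kappa^*yw_\kappa)+\mathrm{tr}\big((\mathbf 1-w_\kappa w_\kappa^*)y\big)\pi_{\mathbb C^k}.
$$
We now use the *same* key in $s$ consecutive frames.

**Theorem III.2.** *Let $\mathcal G\subset\mathcal H^{\otimes m}$ and $B=\mathcal K^{\otimes m}$. Let $\mathcal T$ be a memory channel such that (4) holds for $\mathcal N_\sigma=\mathcal T^m_\sigma$. Then for all $s\in\mathbb N$ and all $\sigma$,*
$$
F_{\min}\Big(\mathbb E\big[\mathcal D_\kappa^{\otimes s}\circ\mathcal T^{sm}_\sigma\circ\mathcal U_\kappa^{\otimes s}\big]\Big)\ge1-2s^2(\varepsilon+k\lambda).
$$

*Proof.* Let $V$ be a Stinespring isometry of $m$ uses of $\mathcal T$, restricted to $\mathcal G\otimes\mathcal M_{\mathcal T}$. The space $Z$ consists of the outgoing memory and an environment. Take $c$ from Theorem III.1. Let $\chi_0$ purify $\sigma$, and let $\psi$ be a unit vector of $(\mathbb C^k)^{\otimes s}$ together with a reference system.

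Denote by $V_j$ and $Y_j$ the operators $V(u_\kappa\otimes\mathbf 1)$ and $(w_\kappa\otimes\mathbf 1)(\mathbf 1\otimes c)$, acting on the $j$-th factor $\mathbb C^k$ and the current memory. Then
$$
Y_j\cdots Y_1(\psi\otimes\chi_0)=w_\kappa^{\otimes j}(\psi\otimes\chi_j),
$$
where $\chi_j$ arises from $\chi_0$ by $j$ applications of $c$. The vector $\chi_j$ has norm at most one and does not depend on $\kappa$.

Apply the identity
$$
V_s\cdots V_1-Y_s\cdots Y_1=\sum_{j=1}^sV_s\cdots V_{j+1}(V_j-Y_j)Y_{j-1}\cdots Y_1
$$
to $\psi\otimes\chi_0$. The $V_i$ are isometries, and the isometry $w_\kappa^{\otimes(j-1)}$ acts on systems that $V_j-Y_j$ does not touch. Hence the $j$-th term has norm $\|\Delta_\kappa(\psi\otimes\chi_{j-1})\|$, with $\Delta_\kappa$ acting in frame $j$. The mean square of this norm is at most $2(\varepsilon+k\lambda)$. The true output vector $\xi_\kappa:=V_s\cdots V_1(\psi\otimes\chi_0)$ therefore satisfies
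$$
\mathbb E\,\|\xi_\kappa-w_\kappa^{\otimes s}(\psi\otimes\chi_s)\|^2\le2s^2(\varepsilon+k\lambda).
$$

The projection $P_\kappa:=w_\kappa^{\otimes s}(|\psi\rangle\langle\psi|\otimes\mathbf 1)w_\kappa^{*\otimes s}$ fixes $w_\kappa^{\otimes s}(\psi\otimes\chi_s)$. The overlap of the decoded state with $\psi$ is at least
$$
\|P_\kappa\xi_\kappa\|^2=1-\|(\mathbf 1-P_\kappa)\xi_\kappa\|^2\ge1-\|\xi_\kappa-w_\kappa^{\otimes s}(\psi\otimes\chi_s)\|^2.
$$
Averaging over $\kappa$ completes the proof. $\Box$

## IV. Direct Part of the Coding Theorem: Codes with a Short Key

We need one projection $\Pi$ for which (4) holds throughout $\mathfrak I$. The outputs are not product states, so frequency-typical projections are not available. We build $\Pi$ from observables that certify coherent information block by block.

### A. Observables Certifying Coherent Information

**Lemma IV.1.** *Let $A$ and $B$ have finite dimensions $D_A$ and $D_B$. Let $\Omega$ be a convex set of states on $A\otimes B$ on which $I(A\rangle B)\ge a$. Then there is a self-adjoint operator $X$ with*
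$$
\|X\|\le\log(2D_A^2D_B^2),\qquad\mathrm{tr}_A2^X\le\mathbf 1_B,
$$
*and*
$$
\mathrm{tr}(\omega X)\ge a':=a-\log(1+\log D_B)-3\quad\text{for all }\omega\in\Omega.
$$

*Proof.* Let $\mathcal W$ be the compact convex set of operators $W$ with $(2D_AD_B)^{-1}\mathbf 1\le W\le D_B\mathbf 1$. For $\omega\in\Omega$ and $\tau\in\mathcal S(B)$ put
$$
f(W;\omega,\tau):=\mathrm{tr}(\omega\ln W)+1-\mathrm{tr}\big((\mathbf 1\otimes\tau)W\big).
$$
This function is continuous, concave in $W$, and affine in $(\omega,\tau)$.

Fix $(\omega,\tau)$. Replace each eigenvalue $t$ of $\tau$ by the smallest integer power of two that is at least $\max\{t,1/D_B\}$, and call the result $\tau'$. Then
$$
\tau\le\tau',\qquad D_B^{-1}\mathbf 1\le\tau'\le\mathbf 1,\qquad\mathrm{tr}\,\tau'\le4,
$$
and $\tau'$ has $\nu\le1+\log D_B$ distinct eigenvalues. Let $\omega'$ be the pinching of $\omega$ by the spectral projections of $\mathbf 1\otimes\tau'$. It is a mixture of $\nu$ unitary conjugates of $\omega$, so $S(\omega')\le S(\omega)+\log\nu$.

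Consider the product of commuting factors
$$
W:=\tfrac12(\omega'+\pi_{A\otimes B})(\mathbf 1\otimes\tau')^{-1}\in\mathcal W.
$$
We have $\mathrm{tr}((\mathbf 1\otimes\tau)W)\le\mathrm{tr}((\mathbf 1\otimes\tau')W)=1$. Moreover,
$$
\mathrm{tr}(\omega\log W)=\mathrm{tr}\Big(\omega'\log\frac{\omega'+\pi_{A\otimes B}}2\Big)-\mathrm{tr}(\omega_B\log\tau')
\ge-S(\omega')-1+S(\omega_B)-2\ge a'.
$$
Thus $\max_Wf\ge a'\ln2$ for each $(\omega,\tau)$. By the minimax theorem a single $W\in\mathcal W$ achieves $f\ge a'\ln2$ for all $(\omega,\tau)$.

For this $W$ let $z:=\|\mathrm{tr}_AW\|\in[(2D_B)^{-1},D_AD_B]$. Choose $\tau$ with $\mathrm{tr}((\mathbf 1\otimes\tau)W)=z$. Since $\ln z\le z-1$, we get $\mathrm{tr}(\omega\log(W/z))\ge a'$ on $\Omega$. Hence $X:=\log(W/z)$ has all three properties. $\Box$

### B. A Typical Projection for the Whole Set

**Lemma IV.2.** *Let $\mathfrak I$ be any set of memory channels. Fix $b\in\mathbb N$ and put*
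$$
\theta:=q_b(\mathfrak I)-\log(1+b\log d')-7.\tag{8}
$$
*There is $\gamma\in(0,1]$ such that for all large $n$ there are a subspace $\mathcal G\subset\mathcal H^{\otimes nb}$ and a projection $\Pi$ on $\bar{\mathcal G}\otimes\mathcal K^{\otimes nb}$ with*
$$
\mathrm{tr}_{\bar{\mathcal G}}\Pi\le2^{-n(\theta+1)}\mathbf 1
$$
*and*
$$
\mathrm{tr}\big(\Pi\,(\mathrm{id}\otimes\mathcal N)(\Phi_{\mathcal G})\big)\ge1-2^{-\gamma n}\quad\text{for all }\mathcal N\in\mathfrak I_{nb}.
$$

*Proof.* Let $\rho=\sum_ip_i|e_i\rangle\langle e_i|$ be a spectral decomposition of a state attaining $q_b(\mathfrak I)$. Put $A:=\bar{\mathcal H}^{\otimes b}$, $B:=\mathcal K^{\otimes b}$, and $\psi:=\sum_i\sqrt{p_i}\,\bar e_i\otimes e_i$. For each $\mathcal T\in\mathfrak I$ the set
$$
\Omega_{\mathcal T}:=\{(\mathrm{id}\otimes\mathcal T^b_\sigma)(\psi):\sigma\in\mathcal S(\mathcal M_{\mathcal T})\}
$$
is convex. Lemma IV.1 supplies $X_{\mathcal T}$ with mean at least $\theta+4$ on $\Omega_{\mathcal T}$ and norm at most $C:=\log(2D_A^2D_B^2)$.

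These operators form a bounded set in a space of finite dimension. Choose a finite subset $\mathcal X$ of them such that each $X_{\mathcal T}$ is within operator-norm distance one of $\mathcal X$. For every $\mathcal T$ there is then an $X\in\mathcal X$ with
$$
\mathrm{tr}(\omega X)\ge\theta+3\quad\text{for all }\omega\in\Omega_{\mathcal T}.\tag{9}
$$

For $X\in\mathcal X$ let $X^{(j)}$ be $X$ acting on the $j$-th factor of $(A\otimes B)^{\otimes n}$. Let $\Pi_X$ be the spectral projection of $\sum_jX^{(j)}$ for the interval $[n(\theta+2),\infty)$. Since $\Pi_X\le2^{-n(\theta+2)}(2^X)^{\otimes n}$,
$$
\mathrm{tr}_{A^{\otimes n}}\Pi_X\le2^{-n(\theta+2)}\mathbf 1.\tag{10}
$$

Let $\mathcal N=\mathcal T^{nb}_\sigma$, let $X$ satisfy (9), and let $\xi$ purify $(\mathrm{id}\otimes\mathcal N)(\psi^{\otimes n})$. Measure $X^{(1)},\dots,X^{(n)}$ in this order. By (P1) and (P2), the state of the $j$-th factor conditioned on the earlier outcomes belongs to $\Omega_{\mathcal T}$. So (9) and (F3) give
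$$
\|(\mathbf 1-\Pi_X)\xi\|^2\le e^{-n/(2C^2)}.\tag{11}
$$

It remains to merge the $\Pi_X$ and to make the input maximally mixed. The state $\rho^{\otimes n}$ has at most $(n+1)^{D_A}$ distinct eigenvalues. One of its eigenspaces $\mathcal G$ therefore has weight $p\ge(n+1)^{-D_A}$. The projection $P$ of $A^{\otimes n}$ onto $\bar{\mathcal G}$ satisfies $P\psi^{\otimes n}=\sqrt p\,\Phi_{\mathcal G}$.

Put $\delta:=|\mathcal X|2^{-n}$ and $Y:=\sum_{X\in\mathcal X}P\Pi_XP$. Let $\Pi$ be the spectral projection of $Y$ for $[\delta,\infty)$. We have $\Pi\le Y/\delta$ and $\mathrm{tr}_{A^{\otimes n}}(P\Pi_XP)\le\mathrm{tr}_{A^{\otimes n}}\Pi_X$, so (10) yields the first claim.

For the second claim, note that
$$
\|(\mathbf 1-\Pi)P\Pi_X\|^2\le\|(\mathbf 1-\Pi)Y(\mathbf 1-\Pi)\|\le\delta.
$$
Together with (11) this gives
$$
1-\mathrm{tr}\big(\Pi\,(\mathrm{id}\otimes\mathcal N)(\Phi_{\mathcal G})\big)=\frac{\|(\mathbf 1-\Pi)P\xi\|^2}{p}
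\le(n+1)^{D_A}\big(\sqrt\delta+e^{-n/(4C^2)}\big)^2.
$$
The right side is independent of $\mathcal N$ and decays exponentially in $n$. $\Box$

### C. The Direct Coding Theorem with a Key

**Theorem IV.3.** *Let $\mathfrak I$ be any set of memory channels and let $0<R<q(\mathfrak I)$. There are $b\in\mathbb N$, $\theta>bR$, and $\gamma>0$ such that the following holds for all large $n$, with $k:=\lfloor2^{n\theta}\rfloor$. There are a random key $\kappa$ with at most $d^{8nb}$ values, isometries $u_\kappa:\mathbb C^k\to\mathcal H^{\otimes nb}$, and decoders $\mathcal D_\kappa$ such that*
$$
F_{\min}\Big(\mathbb E\big[\mathcal D_\kappa^{\otimes s}\circ\mathcal N\circ\mathcal U_\kappa^{\otimes s}\big]\Big)\ge1-4s^22^{-\gamma n}\tag{12}
$$
*for all $s\in\mathbb N$ and all $\mathcal N\in\mathfrak I_{snb}$.*

*Proof.* By Lemma II.1, the number $\theta$ in (8) exceeds $bR$ for large $b$. Apply Theorem III.2 to the projection of Lemma IV.2, with $\varepsilon=2^{-\gamma n}$ and $\lambda=2^{-n(\theta+1)}$. Here $k\lambda\le2^{-n}\le2^{-\gamma n}$ and $k\le D\le d^{nb}$. $\Box$

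The number of keys does not depend on $s$. Thus the key rate becomes arbitrarily small as $s$ grows.

## V. The Coding Theorem: Arbitrary Memory

### A. Removing the Key

**Lemma V.1.** *Let $\mathfrak I$ be separating. There is $c_0\in\mathbb N$ with the following property. For every $m$ there are states $\zeta_x\in\mathcal S(\mathcal H^{\otimes c_0m})$, $x\in\{0,1\}^m$, and a measurement that returns $x$ on $\mathcal N(\zeta_x)$ with probability at least $1-2^{-m/16}$, for all $x$ and all $\mathcal N\in\mathfrak I_{c_0m}$.*

*If $\mathfrak I$ is ID-separating, the same holds with a measurement depending on $\mathcal T$.*

*Proof.* Take $b,\rho_0,\rho_1,\eta$ from Definition II.2. By duality of the trace and operator norms and the minimax theorem, there are a self-adjoint $Y$ with $\|Y\|\le1$ and a number $y$ such that
$$
\mathrm{tr}(Y\mathcal T^b_\sigma(\rho_0))\le y-\eta/2,\qquad\mathrm{tr}(Y\mathcal T^b_\sigma(\rho_1))\ge y+\eta/2
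$$
for all $\mathcal T$ and $\sigma$. In the ID-separating case we apply this argument to the two convex sets obtained by varying $\sigma$ alone, so $Y$ and $y$ depend on $\mathcal T$.

Send a bit $x$ as $\rho_x^{\otimes t}$. The receiver measures $Y$ on each block and compares the mean outcome with $y$. By (P1), (P2), and (F3), the error probability is at most $e^{-t\eta^2/8}$ for every initial memory state. Fix $t$ so that this is at most $1/16$.

The binary entropy of $1/4$ is less than $5/6$. So the Gilbert–Varshamov bound provides $2^m$ binary words of length $6m$ with pairwise distances exceeding $6m/4$. Send such a word bit by bit as above, and decode to the nearest word. By (P2), each bit is wrong with probability at most $1/16$, conditioned on the earlier decisions. By (F3), at least $6m/8$ bits are wrong with probability at most $e^{-12m/256}\le2^{-m/16}$. Thus $c_0=6tb$ suffices. $\Box$

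The key will be sent *after* the data. The memory may then learn it, but can no longer influence the outputs that carry the data.

**Theorem V.2 (Direct Part).** *Let $\mathfrak I$ be separating and let $0<R<q(\mathfrak I)$. There is $\gamma'>0$ such that for all large $l$ there is a code $(v,\mathcal D)$ of dimension at least $2^{lR}$ with*
$$
F_{\min}(\mathcal D\circ\mathcal N\circ\mathcal V)\ge1-2^{-\gamma'l}\quad\text{for all }\mathcal N\in\mathfrak I_l.
$$
*If $\mathfrak I$ is ID-separating, the same holds with $\mathcal D$ depending on $\mathcal T$.*

*Proof.* Take the codes of Theorem IV.3, and let $p_\kappa$ be the distribution of the key. Put $m_1:=\lceil8b\log d\rceil$ and $m:=m_1n$, and label the keys by distinct strings of $m$ bits. Let $z_\kappa\in\mathcal H^{\otimes c_0m}\otimes\mathcal H^{\otimes c_0m}$ be a unit vector whose first marginal is the state $\zeta_\kappa$ of Lemma V.1. Let $f_\kappa\in\mathcal H^{\otimes m}$ be orthonormal vectors. Then
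$$
vx:=\sum_\kappa\sqrt{p_\kappa}\ u_\kappa^{\otimes s}x\otimes z_\kappa\otimes f_\kappa
$$
defines an isometry on $(\mathbb C^k)^{\otimes s}$. It occupies $n(sb+c_1)$ channel uses, where $c_1:=(2c_0+1)m_1$ is independent of $n$ and $s$.

The decoder discards the last $(c_0+1)m$ outputs. It measures the preceding $c_0m$ outputs as in Lemma V.1 and obtains $\hat\kappa$. It then applies $\mathcal D_{\hat\kappa}^{\otimes s}$ to the first $snb$ outputs, or any fixed decoder if $\hat\kappa$ is not a key.

By (P1), the retained outputs are the same as if $\kappa$ had been drawn at random, the data encoded by $\mathcal U_\kappa^{\otimes s}$, and $\zeta_\kappa$ sent afterwards. Given $\kappa$, property (P2) and Lemma V.1 show that $\hat\kappa\ne\kappa$ with probability at most $2^{-m/16}$.

Successful decoding of the data with the true key and the event $\hat\kappa=\kappa$ are described by operators $0\le E,E'\le\mathbf 1$ on different systems. We have $E\otimes E'\ge E\otimes\mathbf 1+\mathbf 1\otimes E'-\mathbf 1$. So (P1) and (12) give
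$$
F_{\min}(\mathcal D\circ\mathcal N\circ\mathcal V)\ge1-4s^22^{-\gamma n}-2^{-m_1n/16}.
$$
Fix $s$ with $s\theta/(sb+c_1)>R$. For given $l$ take $n=\lfloor l/(sb+c_1)\rfloor$. Fill the remaining uses at the end with a fixed pure state and discard their outputs. $\Box$

### B. The Converse and the Capacity

**Lemma V.3.** *For every set $\mathfrak I$ we have $Q(\mathfrak I)\le Q_{ID}(\mathfrak I)\le q(\mathfrak I)$. If $Q(\mathfrak I)>0$, then $\mathfrak I$ is separating. If $Q_{ID}(\mathfrak I)>0$, then $\mathfrak I$ is ID-separating.*

*Proof.* Consider an $(l,k)$-code with subspace $\mathcal F$ and entanglement fidelity at least $1-\varepsilon$ throughout $\mathfrak I_l$. Its recovery operation $\mathcal R$ may depend on $\mathcal T$. Mapping the complement of $\mathcal F$ into $\mathcal F$ does not lower the fidelity, so we may assume that $\mathcal R$ has output space $\mathcal F$. By (F1) and (F2),
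$$
(1-2\varepsilon)\log k-1\le\inf_{\mathcal N\in\mathfrak I_l}I_c(\pi_{\mathcal F},\mathcal N)\le q_l(\mathfrak I).\tag{13}
$$
This proves the first assertion.

If the capacity in question is positive, there is such a code with $k\ge2$ and $\varepsilon\le1/12$. Split $\mathcal F$ into orthogonal subspaces $\mathcal F_0,\mathcal F_1$ of dimensions $k_0,k_1\ge k/3$, with projections $P_0,P_1$. Put $\rho_x:=\pi_{\mathcal F_x}$. Since $\Phi_{\mathcal F}\le\sum_x\bar P_x\otimes P_x$,
$$
1-\varepsilon\le\sum_x\frac{k_x}k\,\mathrm{tr}\big(P_x\,\mathcal R\circ\mathcal N(\rho_x)\big).
$$
Both traces are therefore at least $3/4$. The operator $\mathcal R^*(P_1)$ has mean at least $3/4$ on every $\mathcal N(\rho_1)$ and at most $1/4$ on every $\mathcal N(\rho_0)$. Here $\mathcal N$ ranges over the channels served by $\mathcal R$. These bounds pass to convex hulls and give the respective separation property. $\Box$

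Theorem V.2 and Lemma V.3 determine both capacities.

**Theorem V.4 (Coding Theorem: Arbitrary Memory).** *For every set $\mathfrak I$ of memory channels with separable memories, the capacities of subspace codes are*
$$
Q(\mathfrak I)=\begin{cases}q(\mathfrak I)&\text{if }\mathfrak I\text{ is separating,}\\0&\text{otherwise,}\end{cases}
\qquad
Q_{ID}(\mathfrak I)=\begin{cases}q(\mathfrak I)&\text{if }\mathfrak I\text{ is ID-separating,}\\0&\text{otherwise.}\end{cases}
$$

*Remark.* The second alternative can occur with $q(\mathfrak I)>0$, through the symmetrization mechanism known from arbitrarily varying channels [12]. Let $\mathcal K=\mathcal H\otimes\mathcal H$, and let the memory be a register $\mathcal H^{\otimes m}$. In each use the first cell is emitted, the others move up, and the last is refilled with a fixed state. The channel $\mathcal A_m$ outputs the input followed by the emitted cell. The channel $\mathcal B_m$ outputs them in the opposite order.

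The set $\{\mathcal A_m,\mathcal B_m:m\in\mathbb N\}$ is ID-separating and has $q=\log d$. It is not separating, since
$$
(\mathcal A_b)^b_{\rho_1}(\rho_0)=(\mathcal B_b)^b_{\rho_0}(\rho_1).
$$
Hence $Q=0$ and $Q_{ID}=\log d$.

The set $\{(\mathcal A_m+\mathcal B_m)/2:m\in\mathbb N\}$ is not even ID-separating, by the same exchange of $\rho_0$ and $\rho_1$. Each of its $l$-use channels is a mixture of $2^l$ channels having coherent information $l\log d$ at the maximally mixed input. Such mixing lowers the coherent information by at most $l$. Thus $Q=Q_{ID}=0$, while $q\ge\log d-1>0$ for $d\ge3$.

## VI. The Coding Theorem: Bounded Memory

Throughout this section $\mathfrak I$ has bounded memory.

### A. Nets and Separation

**Lemma VI.1.** *For fixed $\tau\in(0,1]$ there are sets $\mathfrak N_l\subset\mathfrak I_l$, of cardinality bounded by a polynomial in $l$, such that every member of $\mathfrak I_l$ is within diamond distance $\tau$ of $\mathfrak N_l$.*

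*Proof.* By [2, Lemma V.1], for $\delta\in(0,1]$ the channels between spaces of dimensions $d_1$ and $d_2$ have a $\delta$-net in diamond norm with at most $(3/\delta)^{2(d_1d_2)^2}$ elements. States are the case $d_1=1$.

For each of the finitely many memory dimensions, take such nets for $\mathcal T$ and for $\sigma$, with $\delta=\tau/(2l+2)$. Group the pairs $(\mathcal T,\sigma)$ according to their approximating net points. Replacing the initial state and the $l$ uses one at a time shows that pairs in the same group yield channels at distance at most $2\delta(l+1)=\tau$. Keep one channel from each nonempty group. $\Box$

**Lemma VI.2.** *If $\mathfrak I$ has bounded memory and $q(\mathfrak I)>0$, then $\mathfrak I$ is separating.*

*Proof.* Take the codes of Theorem IV.3 for some positive rate, and fix $s$ with $s\theta>8b\log d+1$. Put $l:=snb$ and $K:=k^s$, and let $L$ be the number of keys. For large $n$ we have $K/L\ge2^n$, and the right side of (12) is at least $3/4$. Fix any $\rho_0\in\mathcal S(\mathcal H^{\otimes l})$, and take $\mathfrak N_l$ from Lemma VI.1 with $\tau=1/8$.

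Let $\varphi$ be a uniformly distributed unit vector in $\mathbb C^K$. For any state $\omega$,
$$
\mathbb E\langle\varphi,\omega\varphi\rangle^j\le\binom{K+j-1}{j}^{-1}\le\frac{j!}{K^j}.
$$
Hence $\mathbb E\exp(K\langle\varphi,\omega\varphi\rangle/2)\le2$, and
$$
\mathbb P\Big(\langle\varphi,\omega\varphi\rangle\ge\frac1{8L}\Big)\le2e^{-K/(16L)}.
$$
Apply this to the polynomially many states $\omega=\frac1L\sum_\kappa\mathcal D_\kappa^{\otimes s}\circ\mathcal N(\rho_0)$, $\mathcal N\in\mathfrak N_l$. For large $n$ we find one vector $\varphi$ such that the operators
$$
\Gamma_\kappa:=(\mathcal D_\kappa^{\otimes s})^*(|\varphi\rangle\langle\varphi|),\qquad\Gamma:=\sum_\kappa\Gamma_\kappa
$$
satisfy $\mathrm{tr}(\Gamma\mathcal N(\rho_0))\le1/8$ for all $\mathcal N\in\mathfrak N_l$.

Let $E:=\Gamma(\mathbf 1+\Gamma)^{-1}$, so that $0\le E\le\mathbf 1$ and $E\le\Gamma$. The function $t/(1+t)$ is operator monotone and $\Gamma_\kappa\le\mathbf 1$, so $E\ge\Gamma_\kappa/2$ for each $\kappa$. Put $\rho_1:=\mathbb E\,\mathcal U_\kappa^{\otimes s}(\varphi)$. For every $\mathcal N\in\mathfrak I_l$, the net property and (12) give
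$$
\mathrm{tr}(E\mathcal N(\rho_0))\le\tfrac18+\tfrac18=\tfrac14,\qquad\mathrm{tr}(E\mathcal N(\rho_1))\ge\tfrac12\cdot\tfrac34=\tfrac38.
$$
Both inequalities extend to the convex hulls. $\Box$

### B. Uninformed Users and Informed Decoder

**Theorem VI.3 (Coding Theorem: Bounded Memory).** *For every set $\mathfrak I$ of memory channels with bounded memory,*
$$
Q(\mathfrak I)=Q_{ID}(\mathfrak I)=\lim_{l\to\infty}\frac1l\max_{\rho\in\mathcal S(\mathcal H^{\otimes l})}\ \inf_{\mathcal T\in\mathfrak I}\ \min_{\sigma\in\mathcal S(\mathcal M_{\mathcal T})}I_c(\rho,\mathcal T^l_\sigma).
$$
*Every smaller positive rate is achievable with exponentially small error, uniformly in $\mathcal T$ and $\sigma$. No larger rate is achievable with general encoding operations or for entanglement generation, even if the decoder knows both $\mathcal T$ and $\sigma$.*

*Proof.* The formula and the error bound follow from Lemma VI.2 and Theorems V.2 and V.4.

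For the last assertion let $\omega$ be any state on $\mathbb C^k\otimes\mathcal H^{\otimes l}$. Suppose that for each $\mathcal N\in\mathfrak I_l$ there is a decoder $\mathcal D_{\mathcal N}$ such that $(\mathrm{id}\otimes\mathcal D_{\mathcal N}\circ\mathcal N)(\omega)$ has overlap at least $1-\varepsilon$ with $\Phi_{\mathbb C^k}$. This covers both kinds of codes.

Fix $\tau$ and take $\mathfrak N_l$ from Lemma VI.1. By Carathéodory's theorem, some mixture $\omega'$ of at most $|\mathfrak N_l|+1$ pure states gives the same overlaps as $\omega$ for all members of $\mathfrak N_l$. With the decoder of a nearby net point, $\omega'$ achieves overlap at least $1-\varepsilon-\tau$ for every $\mathcal N\in\mathfrak I_l$.

Purify $\omega'$ in $l':=\lceil\log(|\mathfrak N_l|+1)\rceil=O(\log l)$ further channel inputs, sent after the others. Discarding their outputs and using (P1), (F1), and (F2), we obtain
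$$
(1-2\varepsilon-2\tau)\log k-1\le q_{l+l'}(\mathfrak I)\le(l+l')\,q(\mathfrak I).
$$
Let $l\to\infty$ along a sequence of codes with $\varepsilon\to0$, and then let $\tau\to0$. $\Box$

The next statement extends the coding theorem for finite averaged channels in [2]. Those arise when the memory is a classical label that never changes.

**Corollary VI.4.** *Let $\mathcal T$ have finite-dimensional memory, and let $\sigma_0$ be a memory state of full rank. The quantum capacity of the sequence $(\mathcal T^l_{\sigma_0})_{l\in\mathbb N}$ is*
$$
\lim_{l\to\infty}\frac1l\max_\rho\min_\sigma I_c(\rho,\mathcal T^l_\sigma).
$$

*Proof.* For a fixed code, the error $1-F_e$ is a positive linear functional of the initial memory state. Every state satisfies $\sigma\le\|\sigma_0^{-1}\|\sigma_0$. Hence the error tends to zero for $\sigma_0$ if and only if it does so uniformly in $\sigma$. Apply Theorem VI.3 to $\{\mathcal T\}$. $\Box$

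### C. Informed Encoder

**Theorem VI.5 (Capacity with Informed Encoder).** *For every set $\mathfrak I$ of memory channels with bounded memory,*
$$
Q_{IE}(\mathfrak I)=\lim_{l\to\infty}\frac1l\inf_{\mathcal T\in\mathfrak I}\ \max_{\rho\in\mathcal S(\mathcal H^{\otimes l})}\ \min_{\sigma\in\mathcal S(\mathcal M_{\mathcal T})}I_c(\rho,\mathcal T^l_\sigma).
$$

*Proof.* The sequence $\inf_{\mathcal T}q_l(\{\mathcal T\})$ is superadditive by Lemma II.1, so the limit exists. The converse is (13), applied to each $\{\mathcal T\}$.

Let $R>0$ be smaller than the limit, and choose $b$ with $\inf_{\mathcal T}q_b(\{\mathcal T\})>bR+1$. The coherent information is uniformly continuous on $\mathcal S(\mathcal H^{\otimes b})\times\mathcal C(\mathcal H^{\otimes b},\mathcal K^{\otimes b})$. Hence there is a finite list of inputs containing, for each $\mathcal T$, one that attains $q_b(\{\mathcal T\})$ up to an error of one. This partitions $\mathfrak I$ into nonempty sets $\mathfrak I^1,\dots,\mathfrak I^J$ with $q(\mathfrak I^j)>R$.

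Fix $\varepsilon\in(0,1)$. By Lemma VI.2 and Theorem V.2, for all large $m$ each $\mathfrak I^j$ has a code of length $m$ with $F_{\min}\ge1-\varepsilon$. Passing to subspaces, we give these codes the common dimension $k_m:=\lceil2^{mR}\rceil$. It remains to tell the receiver which part of the partition contains $\mathcal T$.

Use the $j$-th code for classical messages $x\in\{1,\dots,k_m\}$ by encoding basis vectors and measuring after decoding. Let $W_{\mathcal N,j}(y|x)$ be the resulting transition probabilities for an arbitrary $\mathcal N\in\mathfrak I_m$. Take $\mathfrak N_m$ from Lemma VI.1 with $\tau=\varepsilon$. For independent, uniformly distributed labels $x_1,\dots,x_J$,
$$
\mathbb E\sum_{\mathcal N\in\mathfrak N_m}\sum_j\sum_{i\ne i'}W_{\mathcal N,j}(x_{i'}|x_i)\le\frac{|\mathfrak N_m|J^3}{k_m}.
$$
Fix $m$ so large that this is at most $\varepsilon$. There are then labels with
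$$
W_{\mathcal N,j}(x_{i'}|x_i)\le2\varepsilon\quad\text{for all }\mathcal N\in\mathfrak I_m,\text{ all }j,\text{ and all }i\ne i'.
$$

If $\mathcal T\in\mathfrak I^i$, the sender transmits $x_i$ in each of the $J$ classical codes in succession. By (P1) and (P2), with probability at least $1-(1+2J^2)\varepsilon$ the label $x_i$ is among the decoded messages and no other label is. The receiver has then identified $i$.

This preamble is a pure state of length $Jm$, independent of the total length $l$. The sender follows it with a quantum code for $\mathfrak I^i$ of length $l-Jm$. The receiver applies the recovery operation for the identified index and prepares the corresponding preamble. For all large $l$ the error is at most $(2+2J^2)\varepsilon$ and the rate is at least $R-\varepsilon$. Since $J$ does not depend on $\varepsilon$, letting $\varepsilon$ tend to zero sufficiently slowly shows that $R$ is achievable. $\Box$
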